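\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Eff}{\operatorname{Eff}}
\newcommand{\bp}{\mathbf p}
\newcommand{\apx}[1]{\bigskip\noindent\textbf{\emph{#1}}\par\smallskip\noindent\ignorespaces}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\begin{center}
{\large\bf WHEN IS THE OPTIMAL DESIGN SATURATED?\\[2pt]
TWO-LEVEL FACTORIAL EXPERIMENTS\\[2pt]
WITH LOGIT LINK AND NORMAL COEFFICIENTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\small\noindent{\it Abstract:}
The locally D-optimal design for a $2^2$ experiment with binary response is often saturated. We ask how large the effects must be for this to persist with $k$ factors. We take the main-effects logit model with independent $N(0,\sigma^2)$ coefficients and let $k\to\infty$. The probability of saturation tends to one if $\sigma\gg 2^kk^{-1/2}$, and to zero if $k^{-1}\ll\sigma=O(2^kk^{-3/2})$. For the efficiency of the best saturated design we locate the transition exactly. When $\sigma$ is a fixed multiple of $2^kk^{-3/2}$, this efficiency converges to an explicit limit, which runs from $1/e$ for small multiples to $1$ for large ones. No design problem has a value below $1/e$. Thus a polynomial change in scale takes saturated designs from the worst possible efficiency to exact optimality.

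\medskip\noindent{\it Key words and phrases:}
D-optimality, generalized linear model, leverage, Mar\v{c}enko--Pastur law, number partitioning, saturated design.
\end{quotation}

\section{Introduction}

A design is \emph{saturated} if it uses as many settings as there are parameters. Mandal, Yang and Majumdar (2010) showed that the locally D-optimal design for a $2^2$ main-effects experiment with binary response is saturated exactly when one of the four reciprocal weights is at least the sum of the other three. For the logit link they translated this \emph{saturation condition} into inequalities which require the coefficients to be large. The condition is not exceptional. It held in 48\% of their simulations with independent uniform weights.

Yang, Mandal and Majumdar (2016) gave a criterion for a specified saturated design to be optimal in a $2^k$ experiment. With coefficients drawn uniformly from $(-3,3)$, they found 76\% of the solutions saturated for $k=2$, but an average of 28.2 support points for $k=7$. Tong, Volkmer and Yang (2014) completed the analytic solution for $k=2$ and treated models with one setting more than the number of parameters. Optimality regions of saturated designs for paired comparisons are described by Gra{\ss}hoff and Schwabe (2008) and Kahle, R\"ottger and Schwabe (2021). For arbitrary regression vectors, Nikolov (2015) showed that some saturated design has D-efficiency at least $1/e$; see also Singh and Xie (2020). These results do not say how much of the parameter space the saturation regions occupy when $k$ is large.

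We ask how large typical effects must be for the optimal design to be saturated, and what is lost by using a saturated design when they are smaller. We use the main-effects logit model with independent $N(0,\sigma^2)$ coefficients. The answer is that the effects must double with each added factor. Saturation has probability tending to one if $\sigma\gg2^kk^{-1/2}$, and to zero if $k^{-1}\ll\sigma=O(2^kk^{-3/2})$. The efficiency of the best saturated design passes from $1/e$ to $1$ at the scale $2^kk^{-3/2}$, along a curve that we determine.

The scale $2^k$ comes from number partitioning, since the informative settings are the sign vectors that nearly balance the coefficients. Karmarkar, Karp, Lueker and Odlyzko (1986) found the order of the best balance by a second moment method, which we also use. Borgs, Chayes, Mertens and Nair (2009) described any fixed number of the best sign vectors. Our problem involves determinants formed from $k+1$ or more of them. The main new step is a bound on the leverages of the uniform design, obtained by Gaussian integration by parts (Stein (1981)). It proves saturation without estimating any of these determinants.

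Section 2 fixes the notation. Section 3 treats the probability of saturation and Section 4 the efficiency of saturated designs. Section 5 describes what remains open. All proofs are in the appendix.

\section{Preliminary Setup}

Let $x_1',\ldots,x_{2^k}'$ be the rows of the $2^k\times q$ model matrix $X$, whose entries are $\pm1$, and let $k\ge2$. Except in Section 3.1 the model consists of the intercept and the main effects, so $q=k+1$. The linear predictors are $\eta_i=x_i'\beta$. Under the logit link the weights are $w_i=\omega_i/4$, where
\[
\omega_i=\omega(\eta_i),\qquad \omega(\eta)=1/\cosh^2(\eta/2).
\]
A design is a probability vector $\bp=(p_i)$. With $W=\mathrm{diag}(p_iw_i)$ and $u_i=(\omega_i/q)^{1/2}x_i$, put
\[
M(\bp)=4X'WX=\sum_i qp_i\,u_iu_i' .
\]
A D-optimal design maximizes $\det M(\bp)$. By Kiefer and Wolfowitz (1960), $\bp$ is D-optimal if and only if $u_i'M(\bp)^{-1}u_i\le1$ for all $i$. In that case every D-optimal design is supported where equality holds. Since $qp_iu_i'M(\bp)^{-1}u_i\le1$, optimal proportions never exceed $1/q$.

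A saturated design has $q$ support points, and its best proportions are all $1/q$. The efficiency of the best saturated design is
\[
\Eff(\beta)=\left(\frac{\max\{\det M(\bp):\bp\text{ saturated}\}}{\max_{\bp}\det M(\bp)}\right)^{1/q}.
\]
Some D-optimal design is saturated if and only if $\Eff(\beta)=1$.

We take $\beta\sim N(0,\sigma^2I_q)$, where $\sigma$ may depend on $k$. Designs are locally optimal, that is, they are chosen with knowledge of $\beta$. Our results are expressed through
\begin{equation}\label{Lambda}
\Lambda=\frac{2^k}{\sigma\sqrt{2\pi q}} .
\end{equation}
When $\sigma^2q$ is large, about $2\Lambda$ settings are expected to have $|\eta_i|\le1$. Finally, $r_{il}=x_i'x_l/q$ is the correlation of $\eta_i$ and $\eta_l$, and ``whp'' means with probability tending to one as $k\to\infty$.

\section{The Chance of a Saturated Solution}

\subsection{A bound for every $k$}

In this subsection the model contains the intercept, all main effects, and any set of interactions. Then $\rho=\max_{i\ne l}|r_{il}|<1$. Let
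\[
h_{il}=u_i'\Big(\sum_m u_mu_m'\Big)^{-1}u_l,\qquad
V=\sum_i h_{ii}(1-h_{ii})=\sum_{i\ne l}h_{il}^2 .
\]
The projection $(h_{il})$ is the hat matrix of the uniform design, and $V$ measures how far its leverages are from $0$ and $1$.

\begin{lemma}\label{lem:V}
If $V<1/2$, then the D-optimal design is unique and saturated. Its support is $\{i:h_{ii}>1/2\}$.
\end{lemma}

For the $2^2$ main-effects model, $1-h_{ii}=v_i/\sum_lv_l$ with $v_i=1/w_i$. There $V<1/2$ forces $2\max_iv_i>\sum_iv_i$, in agreement with the known saturation condition.

\begin{lemma}\label{lem:U}
Let $U=\sum_{i\ne l}(1-|r_{il}|)h_{il}^2$. Then $E(U)\le 9\Lambda/4$.
\end{lemma}

\begin{theorem}\label{thm:all}
For every $k\ge2$ and $\sigma>0$, the D-optimal design is unique and saturated with probability at least $1-9\Lambda/\{2(1-\rho)\}$.
\end{theorem}

For the $2^2$ main-effects model this probability is at least $1-6.3/\sigma$.

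\subsection{Main effects of many factors}

In the main-effects model $1-\rho=2/q$, so Theorem~\ref{thm:all} requires $q\Lambda$ to be small. The factor $q$ can be removed, because the settings that matter are nearly orthogonal.

\begin{theorem}\label{thm:sat}
Consider the main-effects logit model with $\beta\sim N(0,\sigma^2I_{k+1})$.
\begin{enumerate}
\item[(i)] If $\sigma k^{1/2}2^{-k}\to\infty$, then whp the D-optimal design is unique and saturated.
\item[(ii)] If $k\sigma\to\infty$ and $\sigma=O(2^kk^{-3/2})$, then whp no D-optimal design is saturated.
\end{enumerate}
\end{theorem}

\begin{corollary}
If $\sigma=\gamma^k$, the probability of saturation tends to $0$ for $1\le\gamma<2$ and to $1$ for $\gamma\ge2$.
\end{corollary}

Two different obstacles lie behind (ii). Near the upper end of the range, every saturated design loses a fixed share of efficiency, as Section 4 shows. In the rest of the range we use an arithmetic obstacle. The optimal information matrix can be located so precisely that it cannot come from the integer matrix $\sum x_ix_i'$ of $q$ settings.

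\section{Efficiency of Saturated Designs}

For $0<\lambda<\infty$, let $\eta_\lambda$ be the positive root of
\begin{equation}\label{root}
\eta\{1+\tanh^2(\eta/2)\}-2\tanh(\eta/2)=1/\lambda .
\end{equation}
The left side increases from $0$ to $\infty$ and is less than $2\eta$. So the root is unique and exceeds $1/(2\lambda)$. Define
\begin{equation}\label{curve}
\mathcal E(\lambda)=\exp\Big\{-\int_{1/(2\lambda)}^{\eta_\lambda}(2\lambda\eta-1)\tanh(\eta/2)\,d\eta\Big\}<1 .
\end{equation}
As $\lambda\to0$ we have $\eta_\lambda=1/(2\lambda)+1+o(1)$, and as $\lambda\to\infty$ we have $\eta_\lambda^3\sim3/\lambda$. Hence $\mathcal E$ extends continuously with $\mathcal E(0)=1$ and $\mathcal E(\infty)=1/e$. Table~\ref{tab} gives some values.

\begin{theorem}\label{thm:eff}
Consider the main-effects logit model with $\beta\sim N(0,\sigma^2I_{k+1})$. Suppose $\Lambda/k\to\lambda\in[0,\infty]$. If $\lambda=\infty$, suppose also that $\log\Lambda=o(k)$. Then $\Eff(\beta)\to\mathcal E(\lambda)$ in probability.
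\end{theorem}

\begin{table}[h]
\caption{Limiting efficiency of the best saturated design}\label{tab}
\begin{center}
\begin{tabular}{|c|cccccc|}\hline
$\lambda$&0&0.1&0.5&1&10&$\infty$\\\hline
$\mathcal E(\lambda)$&1&0.90&0.60&0.51&0.39&0.37\\\hline
\end{tabular}
\end{center}
\end{table}

The Cauchy--Binet formula and the inequality $\sum_{|S|=q}\prod_{i\in S}p_i\le1/q!$ give Nikolov's bound
\begin{equation}\label{nik}
\Eff(\beta)\ge(q!/q^q)^{1/q}>1/e\qquad\text{for all }\beta .
\end{equation}
This uses neither the factorial structure nor the fact that the $2^k$ weights depend on only $k+1$ parameters. Taking $\Lambda=k^2$ in Theorem~\ref{thm:eff} shows that neither of these improves the constant.

\begin{corollary}
For the main-effects logit model, $\lim_{k\to\infty}\inf_\beta\Eff(\beta)=1/e$.
\end{corollary}

\section{Discussion}

Coefficients of order $2^k$ are not realistic when $k$ is large. The practical reading of Theorem~\ref{thm:sat} is therefore that, in this model, frequent saturation belongs to small experiments. Theorem~\ref{thm:eff} also shows that very large effects do not by themselves justify a saturated design. If about $2k$ of the $2^k$ settings have $|\eta_i|\le1$, the best saturated design asymptotically needs almost twice as many observations as the optimal one.

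For exact saturation our bounds differ by a factor $k$. When $2^kk^{-3/2}\ll\sigma=O(2^kk^{-1/2})$ we prove that $\Eff(\beta)\to1$, but we do not determine the probability that it equals $1$. We conjecture that this probability tends to zero as soon as $\Lambda\to\infty$. We have not treated $\sigma=O(1/k)$, the limiting efficiency when $\Lambda$ is exponentially large, or other links and distributions.

\appendix
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lemma}{0}
\section*{Appendix}

We write $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the Loewner order. Limits of random quantities are in probability.

\apx{1. Proofs of Lemmas \ref{lem:V} and \ref{lem:U} and Theorem \ref{thm:all}}
{\bf (1)} A nonsingular linear map of the $u_i$ changes neither optimal designs nor efficiencies. So assume $\sum u_iu_i'=I$, which gives $h_{il}=u_i'u_l$. Put
\[
A=\{i:h_{ii}>1/2\},\quad M_A=\sum_{i\in A}u_iu_i',\quad
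\alpha_0=\sum_{i\notin A}h_{ii},\quad \alpha_1=\sum_{i\in A}(1-h_{ii}).
\]
Since $\min(h,1-h)\le2h(1-h)$ and $\sum h_{ii}=q$,
\begin{equation}\label{alpha}
\alpha_0+\alpha_1\le2V,\qquad |A|-q=\alpha_1-\alpha_0,\qquad M_A\preceq I,\qquad \tr(I-M_A)=\alpha_0 .
\end{equation}
If $V<1/2$, the integer $|A|-q$ is zero, and $\alpha_0=\alpha_1<1/2$. Then $M_A\succeq(1-\alpha_0)I$. The quantity $u_i'M_A^{-1}u_i$ equals $1$ on $A$ and is at most $\alpha_0/(1-\alpha_0)<1$ elsewhere. Lemma~\ref{lem:V} follows from the equivalence theorem.

\smallskip\noindent{\bf (2)} Let $F(\beta)=\log\det\sum\omega_ix_ix_i'$. Its first and second derivatives in the variables $\log\omega_i$ are $h_{ii}$ and $\delta_{il}h_{ii}-h_{il}^2$. Also $(\log\omega)'=-\tanh(\eta/2)$ and $(\log\omega)''=-\omega/2$. Put $t_i=\tanh(\eta_i/2)$. Since $\sum_lh_{il}^2=h_{ii}$, the gradient and Laplacian of $F$ are
\[
\nabla F=-\sum_ih_{ii}t_ix_i,\qquad
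\Delta F=\frac12\sum_{i\ne l}h_{il}^2\|t_ix_i-t_lx_l\|^2-\frac q2\sum_ih_{ii}\omega_i .
\]
All first and second derivatives of $F$ are bounded. Integration by parts gives
\[
E(\Delta F)=\sigma^{-2}E(\beta'\nabla F)=-\sigma^{-2}E\sum_ih_{ii}t_i\eta_i\le0 .
\]
As $\|t_ix_i-t_lx_l\|^2\ge q(1-|r_{il}|)(t_i^2+t_l^2)$, it follows that
\[
E\sum_{i\ne l}(1-|r_{il}|)h_{il}^2t_i^2\le\frac12E\sum_ih_{ii}\omega_i .
\]
Now $t_i^2+\omega_i=1$, so
\[
E(U)\le E\sum_i\omega_i\{h_{ii}/2+h_{ii}(1-h_{ii})\}\le\frac9{16}E\sum_i\omega_i\le\frac94\Lambda .
\]
The last step uses $\int\omega=4$ and the bound $(2\pi q\sigma^2)^{-1/2}$ on the density of $\eta_i$. This proves Lemma~\ref{lem:U}.

\smallskip\noindent{\bf (3)} Since $V\le U/(1-\rho)$, Markov's inequality gives Theorem~\ref{thm:all}.\done

\apx{2. Settings with small linear predictor}
From now on the model has main effects only. For $i\ne l$ we have $1-r_{il}^2\ge1/q$, and the density of $(\eta_i,\eta_l)$ is at most $(2\pi q\sigma^2)^{-1}(1-r_{il}^2)^{-1/2}$. For independent uniform indices $i,l$, the variable $|r_{il}|$ is distributed as $|r|$, where $r$ is the mean of $q$ independent signs. Recall that
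\begin{equation}\label{r}
Er^2=q^{-1},\quad Er^4=(3q-2)q^{-3},\quad Er^{2n}=O(q^{-n}),\quad P(|r|>\epsilon)\le2e^{-\epsilon^2q/2}.
\end{equation}
A union bound gives
\begin{equation}\label{pairs}
P\big(\text{some }i\ne l\text{ have }|\eta_i|,|\eta_l|\le T\text{ and }|r_{il}|>\epsilon\big)\le8T^2\Lambda^2q^{1/2}e^{-\epsilon^2q/2}.
\end{equation}
Write $\theta=\beta/\|\beta\|$ and $\Pi=I-\theta\theta'$, and note that $\|\beta\|^2/(q\sigma^2)\to1$.

\begin{lemma}\label{lem:kernel}
Let $a=a_k>0$ satisfy $a^2/(q\sigma^2)\to0$ and $a\Lambda/q^2\to\infty$. Then
\begin{equation}\label{lln}
(a\Lambda)^{-1}\sum_i\varphi(\eta_i/a)\to\int\varphi
\end{equation}
for every bounded integrable $\varphi\ge0$. Let $\kappa_i=e^{-\eta_i^2/(2a^2)}$, $Z=\sum\kappa_i$ and $C_0=Z^{-1}\sum\kappa_ix_ix_i'$. Then
\[
\|\beta\|^2a^{-2}\det C_0\to e,\qquad\text{and}\qquad C_0\succeq\frac{a^2}{2\|\beta\|^2}I\quad\text{whp}.
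\]
\end{lemma}

\noindent{\it Proof.} The mean of the left side of (\ref{lln}) tends to $\int\varphi$. Its second moment is at most
\[
O(1/(a\Lambda))+\Big(\int\varphi\Big)^2E\big[(1-r^2)^{-1/2};|r|<1\big],
\]
which tends to $(\int\varphi)^2$ by (\ref{r}). This proves (\ref{lln}).

Put $z_i=\eta_i/a$, $\tau^2=q\sigma^2/a^2$ and $N=2^k/\tau=\sqrt{2\pi}\,a\Lambda$. Thus $\tau\to\infty$ and $N/q^2\to\infty$. By (\ref{lln}), $Z/N\to1$ and
\[
s^2:=\theta'C_0\theta=(1+o_P(1))\,a^2/\|\beta\|^2\to0 .
\]
With $d_{il}=(1+\tau^2)^2-\tau^4r_{il}^2$, the bivariate normal integrals are
\[
E(\kappa_i\kappa_l)=d_{il}^{-1/2},\qquad E(\kappa_i\kappa_lz_iz_l)=\tau^2r_{il}\,d_{il}^{-3/2}.
\]
Separating the terms $i=l$ and using (\ref{r}), we get
\[
E\Big\|\sum_i\kappa_iz_ix_i\Big\|^2\le O(qN)+N^2\tau^{-2}E\big[qr^2(1-r^2)^{-3/2};|r|<1\big]=o(N^2).
\]
Hence $\|C_0\theta\|=o_P(s)$.

Next, $Z^2\|C_0-I\|_F^2=\sum_{i,l}\kappa_i\kappa_l(q^2r_{il}^2-q)$. With $\gamma=\tau^2/(1+\tau^2)\to1$, its mean is
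\[
O(q^2N)+\gamma N^2E\big[(q^2r^2-q)(1-\gamma^2r^2)^{-1/2};|r|<1\big].
\]
On $|r|\le1/2$, expand the last factor as $1+\gamma^2r^2/2+O(r^4)$. The remaining range is exponentially negligible. By (\ref{r}) the mean is therefore $(1+o(1))N^2$. On the other hand,
\[
(Z/N)^2\|C_0-I\|_F^2\ge(Z/N)^2(1-s^2)^2+(Z/N)^2\|\Pi C_0\Pi-\Pi\|_F^2 .
\]
The first term on the right tends to $1$. By Fatou's lemma the mean of the second tends to $0$, so $\|\Pi C_0\Pi-\Pi\|_F\to0$.

The block of $C_0$ on $\theta^\perp$ has trace $(q-1)+(1-s^2)$, so its determinant tends to $e$. The off-diagonal block has norm $o_P(s)$. Thus the Schur complement is $(1+o_P(1))s^2$, and $C_0\succeq(1-o_P(1))(s^2\theta\theta'+\Pi)$. Both claims follow.\done

\apx{3. Proof of Theorem \ref{thm:sat}(i)}
We show that
\begin{equation}\label{VU}
V\le2U+o_P(1)\qquad\text{whenever }\Lambda\le q .
\end{equation}
If $\Lambda\to0$, this and Lemma~\ref{lem:U} give $V\to0$, and Lemma~\ref{lem:V} applies.

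For those $k$ with $\Lambda<q^{-2}$ we have $E(V)\le qE(U)/2\to0$. So assume $q^{-2}\le\Lambda\le q$, and apply Lemma~\ref{lem:kernel} with $a=q^5$. We have $\omega_i\ge e^{-|\eta_i|}\ge e^{-a^2/2}\kappa_i$. Whp $Z\ge1$ and $\|\beta\|\le3^q$, and therefore
\[
\sum_i\omega_ix_ix_i'\succeq e^{-a^2/2}ZC_0\succeq e^{-a^2}I .
\]
Since $\omega_i\le4e^{-|\eta_i|}$, it follows that $h_{ii}\le4qe^{a^2-|\eta_i|}$. The terms of $V$ that involve an index with $|\eta_i|>2a^2$ then sum to at most $2^{k+3}qe^{-a^2}=o(1)$. By (\ref{pairs}) with $T=2a^2$, whp all the remaining pairs have $|r_{il}|\le1/2$. Their terms sum to at most $2U$.\done

\apx{4. Three lemmas on determinants}
Let $D(S)$ be the Gram determinant of $\{u_i:i\in S\}$. Let $e_j(M)$ be the $j$th elementary symmetric function of the eigenvalues of $M$. By the Cauchy--Binet formula,
\begin{equation}\label{CB}
e_j\Big(\sum_i y_iu_iu_i'\Big)=\sum_{|S|=j}D(S)\prod_{i\in S}y_i .
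\end{equation}
Put
\[
D_j=\max_{|S|=j}D(S),\qquad G_j=\max\{e_j(M(\bp)):p_i\le1/q\text{ for all }i\}.
\]
Then $\Eff^q=D_q/G_q$. The first lemma allows us to ignore a small fraction of the eigenvalues.

\begin{lemma}\label{lem:drop}
For any vectors $u_i$ spanning $\mathbb R^q$, any $1\le j<q$ and $t=1-j/q$,
\[
\big|\log\Eff-q^{-1}\log(D_j/G_j)\big|\le3t\log(e/t).
\]
\end{lemma}

\noindent{\it Proof.} Let $\ell=q-j$. Each of $q^\ell/\ell!$, $\binom q\ell$ and $t^{-\ell}(1-t)^{-j}$ is at most $(e/t)^\ell$. Write $M|_L$ for the compression of $M\succeq0$ to a subspace $L$. If $\dim L=j$, then $\det M|_L\le e_j(M)$.

Let $S$ attain $D_j$, let $L$ be the span of its vectors, and let $M$ be D-optimal. The projections on $L^\perp$ of any $\ell$ of the $u_i$ have Gram determinant at most $D_q/D_j$. Fischer's inequality and the Cauchy--Binet formula give
\[
G_q\le\det M|_L\,\det M|_{L^\perp}\le G_j\,\frac{q^\ell}{\ell!}\,\frac{D_q}{D_j}.
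\]

Conversely, let $M_1$ belong to the best saturated design and let $M_0$ attain $G_j$. Let $L$ now be spanned by $j$ leading eigenvectors of $M_0$. Then $\det M_0|_L\ge G_j/\binom q\ell$, and $\det M_1|_L\le\binom q\ell D_j$ by (\ref{CB}). Compressions and Schur complements are monotone in the Loewner order, so
\[
G_q\ge\det\{(1-t)M_0+tM_1\}\ge(1-t)^j\det M_0|_L\cdot t^\ell\,\frac{\det M_1}{\det M_1|_L}
\ge(t/e)^{3\ell}\,\frac{G_jD_q}{D_j}.
\]
The two displays prove the lemma.\done

\begin{lemma}\label{lem:upper}
Suppose $\Lambda\le e^{o(k)}$, and fix $t,c\in(0,1]$. Whp every set $S$ of at most $q$ settings satisfies
\[
D(S)\le\prod_{n=1}^{|S|}(1-n/q+3t)\ \prod_{i\in S}\max(\omega_i,c).
\]
\end{lemma}

\noindent{\it Proof.} Choose $T>0$ with $\omega(T)\le3tc$. Adding a setting with $|\eta_i|>T$ multiplies $D(S)$ by at most $\|u_i\|^2=\omega_i\le3tc$. So it suffices to treat sets on which $|\eta_i|\le T$.

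Order the vectors $x_i$, $i\in S$, by repeatedly taking one that is farthest from the span of those already taken. The successive distances satisfy $d_1\ge d_2\ge\cdots$, and $D(S)=\prod\omega_i\prod(d_n^2/q)$. If the bound fails, then $d_n^2>q-n+3tq$ for some $n\le q$. Since $d_n^2\le q$, we have $n>3tq$. For large $q$ the first $n$ vectors then have two properties:
\begin{itemize}
\item $d_m\ge1$ for all $m\le n$;
\item $d_m^2\ge(q-m+1)+2tq$ for the last $\lfloor tq\rfloor$ indices $m\le n$.
\end{itemize}
For a fixed sequence with the first property, successive conditioning shows that all its predictors lie in $[-T,T]$ with probability at most $(T/\sigma)^n$.

For a uniform sign vector $x$ and an orthogonal projection $Q$, the Hanson--Wright inequality (Rudelson and Vershynin (2013)) gives
\[
P(x'Qx\ge\tr Q+2tq)\le2e^{-c_0t^2q},
\]
with an absolute constant $c_0>0$. Fixing the first coordinate of $x$ does not change the law of $x'Qx$. Apply this at each of the last $\lfloor tq\rfloor$ steps, with $Q$ projecting on the orthogonal complement of the preceding vectors. The probability of failure is at most
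\[
\sum_{n\le q}(2^kT/\sigma)^n\,(2e^{-c_0t^2q})^{\lfloor tq\rfloor}\le e^{-c_0t^3q^2+o(q^2)},
\]
which tends to zero.\done

\medskip
In the next lemma and in part 5, $t\in(0,1/2)$ is fixed and $j=q-\lceil tq\rceil$. We write $Y\lesssim y$ if $Y\le y+\epsilon(t)$ whp, for some nonrandom $\epsilon(t)$ that tends to zero with $t$. The symbol $\gtrsim$ is defined likewise.

\begin{lemma}\label{lem:MP}
Suppose $\Lambda/q\to\lambda\in(0,\infty)$. Let $f\ge0$ be bounded and measurable with compact support, and put
\[
M_f=\frac1q\sum_if(\eta_i)x_ix_i',\qquad
\mathcal I(f)=\inf_{m>0}\Big\{\lambda\int\log(1+mf)-\log m\Big\}-1 .
\]
Then $q^{-1}\sum_i f(\eta_i)\to\lambda\int f$. If $\mathcal I(f)$ is finite, then $q^{-1}\log e_j(M_f)\gtrsim\mathcal I(f)$.
\end{lemma}

\noindent{\it Proof.} {\bf (1)} We first show that, for each fixed $n$,
\begin{equation}\label{mom}
q^{-1}\tr M_f^n\to\sum_\pi\prod_{B\in\pi}\Big(\lambda\int f^{|B|}\Big),
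\end{equation}
where $\pi$ runs over the noncrossing partitions of $\{1,\ldots,n\}$. The case $n=1$ is the first claim of the lemma. We compute the first two moments of
\[
\tr M_f^n=\sum_{i_1,\ldots,i_n}f(\eta_{i_1})\cdots f(\eta_{i_n})\,r_{i_1i_2}\cdots r_{i_ni_1}.
\]

Let $f$ vanish outside $[-T,T]$, and let $N_T$ count the settings with $|\eta_i|\le T$. Any $b$ linearly independent rows of $X$ have integer Gram determinant at least $1$. So all of them are counted with probability at most $(T/\sigma)^b$. Their span contains at most $2^b$ sign vectors. Grouping tuples by rank shows that each fixed moment of $N_T$ is bounded by a polynomial in $q$. By (\ref{pairs}) and the Cauchy--Schwarz inequality, tuples containing distinct indices with $|r_{il}|>1/(4n)$ therefore make an exponentially small contribution to both moments. We discard them.

Group the other tuples by their pattern $\pi$ of equal indices, with $b\le2n$ blocks. The correlation matrix $R$ of the $b$ distinct predictors has $\|R-I\|\le1/2$. On $[-T,T]^b$ their density is
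\[
(2\pi q\sigma^2)^{-b/2}(\det R)^{-1/2}\{1+O(\sigma^{-2})\}.
\]
Up to an exponentially small error, the pattern contributes
\begin{equation}\label{pattern}
\Lambda^b\prod_{B\in\pi}\Big(\int f^{|B|}\Big)\
E\big[r_\Gamma(\det R)^{-1/2};\ \textstyle\max_{i\ne l}|r_{il}|\le1/(4n)\big].
\end{equation}
Here $\Gamma$ is the multigraph on the blocks traced by the closed walk, or by the two walks for the second moment, with loops deleted. The factor $r_\Gamma$ is the product of the $r_{il}$ over its edges. All degrees in $\Gamma$ are even. So the integrand is unchanged by reversing the sign of a vector, and the expectation may be taken over $b$ independent uniform sign vectors.

Consider any multigraph $\Gamma$ with even degrees, $b$ vertices, $m$ edges and $g$ components. Expanding the inner products shows that $q^mE(r_\Gamma)$ counts the colourings of its edges by $q$ colours in which every colour class has even degrees. The nonempty classes are independent in the cycle space, which has dimension $m-b+g$. This many classes are possible only if $\Gamma$ is a \emph{cactus}, meaning that every edge lies on exactly one cycle. The classes are then its cycles. Hence
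\begin{equation}\label{cactus}
E(r_\Gamma)=q^{g-b}\{\mathbf 1(\Gamma\text{ is a cactus})+O(1/q)\}.
\end{equation}

By Taylor's formula and sign invariance, $(\det R)^{-1/2}$ equals $1$, plus a fixed linear combination of terms $r_{\Gamma'}$, plus $O(\max_{i\ne l}|r_{il}|^{2b})$. Each $\Gamma'$ has even degrees and at least one edge. The remainder has mean $O(q^{-b})$. In the polynomial terms, the restriction in (\ref{pattern}) can be dropped at exponentially small cost.

Deleting the edges of a cycle from a cactus increases its number of components. So adding the edges of $\Gamma'$ to $\Gamma$ either reduces the number of components or produces a graph that is not a cactus. In both cases the term has mean $O(q^{g-b-1})$. Thus the expectation in (\ref{pattern}) also satisfies (\ref{cactus}).

The graph of one closed walk is a cactus exactly when its pattern is noncrossing. This gives (\ref{mom}) for the mean. In the second moment of $q^{-1}\tr M_f^n$, connected patterns contribute $O(1/q)$, and those with two components give the square of the limit. This proves (\ref{mom}).

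\smallskip\noindent{\bf (2)} The limits in (\ref{mom}) are the moments of a compactly supported Mar\v{c}enko--Pastur, or compound free Poisson, law $\mu$ on $[0,\infty)$. Its transform $m=m(z)=\int(s+z)^{-1}d\mu(s)$ satisfies
\[
1=zm+\lambda\int\frac{mf}{1+mf},\qquad z>0
\]
(Mar\v{c}enko and Pastur (1967); Nica and Speicher (2006, Lecture 12)). So the eigenvalue distribution of $M_f$ converges to $\mu$. We use the standard identity (Tulino and Verd\'u (2004))
\[
\int\log(s+z)\,d\mu(s)=\lambda\int\log(1+mf)-\log m+zm-1 .
\]
To check it, note that both sides have derivative $m(z)$ and that their difference vanishes as $z\to\infty$. The right side is at least $\mathcal I(f)$. Letting $z\to0$ gives $\int\log s\,d\mu\ge\mathcal I(f)>-\infty$.

Finally, $e_j(M_f)$ is at least the product of the $j$ largest eigenvalues. If $Q_\mu$ is the quantile function of $\mu$, then
\[
q^{-1}\log e_j(M_f)\ge\int_t^1\log Q_\mu(u)\,du-o_P(1).
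\]
The integral tends to $\int\log s\,d\mu$ as $t\to0$.\done

\apx{5. Proof of Theorem \ref{thm:eff}}
By Lemma~\ref{lem:drop}, it suffices to estimate $q^{-1}\log(D_j/G_j)$ and then let $t\to0$. Put $P_j=\prod_{n\le j}(1-n/q+3t)$. Since $\int_0^1\log u\,du=-1$, we have $q^{-1}\log P_j\lesssim-1$.

\smallskip\noindent{\bf (1)} Let $0<\lambda<\infty$. Put $c_1=\omega(1/(2\lambda))$ and $c_2=\omega(\eta_\lambda)<c_1$. Direct integration and (\ref{root}) give
\begin{equation}\label{levels}
\lambda\int\mathbf 1(\omega>c_1)=1,\qquad\lambda\int(1-c_2/\omega)_+=1 .
\end{equation}
Define $\Phi(c)=\log c+\lambda\int\log_+(\omega/c)$, where $\log_+=\max(\log,0)$. Then
\[
\frac{d}{d\eta}\Phi(\omega(\eta))=(2\lambda\eta-1)\tanh(\eta/2)\qquad(\eta>0),
\]
so $\log\mathcal E(\lambda)=\Phi(c_1)-\Phi(c_2)$. We show that $q^{-1}\log D_j$ is close to $\Phi(c_1)-1$ and that $q^{-1}\log G_j$ is close to $\Phi(c_2)-1$.

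Lemma~\ref{lem:upper} gives $D_j\le P_jc_1^j\exp\sum_i\log_+(\omega_i/c_1)$. By the first claim of Lemma~\ref{lem:MP},
\[
q^{-1}\log D_j\lesssim\Phi(c_1)-1 .
\]
For the reverse bound take $f=\omega\mathbf 1(\omega>c_1)$. There are $n=q+o_P(q)$ settings with $\omega_i>c_1$, and $D_j\ge e_j(M_f)/\binom nj$ by (\ref{CB}). Using $\log(1+mf)\ge\log(mf)$ on $\{\omega>c_1\}$ and (\ref{levels}), we get $\mathcal I(f)\ge\Phi(c_1)-1$. Hence $q^{-1}\log D_j\gtrsim\Phi(c_1)-1$.

Put $z_i=\max(\omega_i/c_2,1)$. By (\ref{CB}) and Lemma~\ref{lem:upper}, whp every design satisfies
\[
e_j(M(\bp))\le P_jc_2^j\prod_i(1+qp_iz_i).
\]
Now $\log(1+qp_iz_i)\le\log z_i+qp_i-(1-1/z_i)$. Also $\sum qp_i=q$, and $\sum(1-1/z_i)=q+o_P(q)$ by (\ref{levels}). Hence
\[
q^{-1}\log G_j\lesssim\Phi(c_2)-1 .
\]
For the reverse bound take $p_i$ proportional to $(1-c_2/\omega_i)_+$. Whp all $p_i\le1/q$, and $M(\bp)=(1+o_P(1))M_f$ with $f=(\omega-c_2)_+$. The expression minimized in $\mathcal I(f)$ is convex in $\log m$. By (\ref{levels}) it is stationary at $m=1/c_2$. Thus $\mathcal I(f)=\Phi(c_2)-1$, and $q^{-1}\log G_j\gtrsim\Phi(c_2)-1$.

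\smallskip\noindent{\bf (2)} Let $\lambda=\infty$. Lemma~\ref{lem:upper} with $c=1$ gives $q^{-1}\log D_j\lesssim-1$. Fix $K\ge2$. For the rescaled vector $(\Lambda/q)\beta$, the quantity (\ref{Lambda}) equals $q$. Apply Lemma~\ref{lem:MP} to this vector, with $f=K^{-1}\mathbf 1_{[-K/2,K/2]}$.

This $f$ selects $(K+o_P(1))q$ settings, and their original predictors satisfy $|\eta_i|\le Kq/(2\Lambda)\to0$. The uniform design on them has $M(\bp)\succeq(1-o_P(1))M_f$. Therefore
\[
q^{-1}\log G_j\gtrsim\mathcal I(f)=(K-1)\log\frac K{K-1}-1,
\]
and the right side tends to $0$ as $K\to\infty$. So $\log\Eff\le-1+o_P(1)$. The reverse inequality is (\ref{nik}).

\smallskip\noindent{\bf (3)} Let $\lambda=0$. By (\ref{VU}) and Lemma~\ref{lem:U}, whp $2V\le t^2q$. Apply Lemma~\ref{lem:drop} to the normalized vectors of part 1, for which $\sum u_iu_i'=I$. Every design with all $p_i\le1/q$ then has $M(\bp)\preceq I$, so $G_j\le\binom qj$.

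By (\ref{alpha}), at most $tq$ eigenvalues of $M_A$ are below $1-t$, and $|A|\le(1+t)q$. By (\ref{CB}), $D_j\ge(1-t)^q/\binom{|A|}j$. Hence $q^{-1}\log(D_j/G_j)\gtrsim0$. Since $\Eff\le1$, we conclude that $\Eff\to1$.\done

\apx{6. Proof of Theorem \ref{thm:sat}(ii)}
Here $\Lambda/q$ is bounded away from zero. Passing to subsequences, we may assume either that $\Lambda\le q^3$ and $\Lambda/q\to\lambda\in(0,\infty]$, or that $\Lambda>q^3$. In the first case $\Eff\to\mathcal E(\lambda)<1$ by Theorem~\ref{thm:eff}, which proves the claim. So assume $\Lambda>q^3$. We separate the direction $\theta$ from its orthogonal complement, as is done for designs on a ball by Radloff and Schwabe (2018).

The relation $\nu_i\propto p_i\omega_i$ is a bijection between designs and probability vectors $\nu$. Under it,
\[
M(\bp)=C/\bar v,\qquad C=\sum_i\nu_ix_ix_i',\qquad \bar v=\sum_i\nu_i/\omega_i .
\]
Write $1/\omega(\eta)=1+\eta^2/4+\chi(\eta)$. The power series of $\chi$ is even, has nonnegative coefficients and starts with $\eta^4/48$. Then
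\[
\bar v=1+\frac{y_1+y_2}q,\qquad y_1=\frac q4\sum_i\nu_i\eta_i^2,\qquad y_2=q\sum_i\nu_i\chi(\eta_i).
\]

\noindent{\bf (1)} Take $\nu_i=\kappa_i/Z$ in Lemma~\ref{lem:kernel}, with $a^2=4/q$. Its hypotheses hold because $q\sigma\to\infty$ and $\Lambda>q^3$. Since $\chi(az)\le a^4\chi(z)$ for $a\le1$, (\ref{lln}) gives $y_1\to1$ and $y_2\to0$. So $\bar v^q\to e$. Hence there is a nonrandom sequence $\epsilon_k\to0$ such that whp
\begin{equation}\label{low}
\max_{\bp}\log\det M(\bp)\ge\log\frac4{q\|\beta\|^2}-\epsilon_k,\qquad \|\beta\|^2\ge q\sigma^2/2 .
\end{equation}
The $o(1)$ terms below are uniform on this event.

\smallskip\noindent{\bf (2)} Now let $\nu$ correspond to any D-optimal design. Let $\zeta_1,\ldots,\zeta_{q-1}$ be the eigenvalues of the block of $C$ on $\theta^\perp$, and put $J=\sum(\zeta_n-1-\log\zeta_n)\ge0$. Since $\tr C=q$, we have $\sum\log\zeta_n\le1-J$. Also $\theta'C\theta=4y_1/(q\|\beta\|^2)$. Fischer's inequality and (\ref{low}) give
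\[
J+q\log\{1+(y_1+y_2)/q\}-1-\log y_1\le\epsilon_k .
\]
Because $q\log(1+y/q)\ge2\log(1+y/2)$, the sum $y_1+y_2$ is bounded. The inequality then reads
\[
J+(y_1-1-\log y_1)+y_2\le o(1).
\]
All three terms are nonnegative, so $J\to0$, $y_1\to1$ and $y_2\to0$. It follows that $\|\Pi C\Pi-\Pi\|_F\to0$ and $\theta'C\theta\to0$. As $C\succeq0$, we also have $\|\Pi C\theta\|^2\le\theta'C\theta\,\max_n\zeta_n\to0$. Hence $\|C-\Pi\|_F\to0$.

\smallskip\noindent{\bf (3)} Suppose this design is saturated, with support $S$. Then $\nu_i=\bar v\omega_i/q$ on $S$, so $\omega(\eta_i)\chi(\eta_i)\le y_2$ there. The function $\omega\chi$ is continuous, is positive away from $0$, and tends to $1$ at $\pm\infty$. Therefore $\max_{i\in S}|\eta_i|\to0$. The matrix
\[
\frac{\bar v}q\sum_{i\in S}x_ix_i'-C=\sum_{i\in S}\nu_i(1/\omega_i-1)x_ix_i'
\]
is nonnegative definite and has bounded trace $y_1+y_2$. Its operator norm is at most $\|C\|\max_{i\in S}(1/\omega_i-1)$, which tends to zero. So its Frobenius norm tends to zero. Since $\bar v=1+O(1/q)$,
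\[
\Big\|\frac1q\sum_{i\in S}x_ix_i'-\Pi\Big\|_F\to0 .
\]
The matrix $\sum_{i\in S}x_ix_i'$ has integer entries, so this forces
\begin{equation}\label{int}
q^{-2}\sum_{m\ne n}\operatorname{dist}(q\theta_m\theta_n,\mathbb Z)^2\to0 .
\end{equation}
However, $\theta$ is uniform on the sphere. The proportion of its coordinates with $1/2\le q^{1/2}|\theta_m|\le2/3$ therefore tends to a positive constant. For any two such coordinates, $1/4\le|q\theta_m\theta_n|\le4/9$. So whp the left side of (\ref{int}) exceeds a positive constant, and whp no D-optimal design is saturated.\done

\section*{References}
\begin{description}\small
\item Borgs, C., Chayes, J., Mertens, S. and Nair, C. (2009). Proof of the local REM conjecture for number partitioning I: Constant energy scales. {\em Random Structures and Algorithms}, {\bf 34}, 217--240.

\item Gra{\ss}hoff, U. and Schwabe, R. (2008). Optimal design for the Bradley--Terry paired comparison model. {\em Statistical Methods and Applications}, {\bf 17}, 275--289.

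\item Kahle, T., R\"ottger, F. and Schwabe, R. (2021). The semialgebraic geometry of saturated optimal designs for the Bradley--Terry model. {\em Algebraic Statistics}, {\bf 12}, 97--114.

\item Karmarkar, N., Karp, R. M., Lueker, G. S. and Odlyzko, A. M. (1986). Probabilistic analysis of optimum partitioning. {\em Journal of Applied Probability}, {\bf 23}, 626--645.

\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. {\em Canadian Journal of Mathematics}, {\bf 12}, 363--366.

\item Mandal, A., Yang, J. and Majumdar, D. (2010). Optimal designs for two-level factorial experiments with binary response. arXiv:1003.1557. Revised version in {\em Statistica Sinica}, {\bf 22} (2012), 885--907.

\item Mar\v{c}enko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. {\em Mathematics of the USSR-Sbornik}, {\bf 1}, 457--483.

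\item Nica, A. and Speicher, R. (2006). {\em Lectures on the Combinatorics of Free Probability}. Cambridge University Press.

\item Nikolov, A. (2015). Randomized rounding for the largest simplex problem. {\em Proceedings of the 47th ACM Symposium on Theory of Computing}, 861--870.

\item Radloff, M. and Schwabe, R. (2018). Locally $D$-optimal designs for a wider class of non-linear models on the $k$-dimensional ball with applications to logit and probit models. arXiv:1809.08121.

\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. {\em Electronic Communications in Probability}, {\bf 18}, no.~82.

\item Singh, M. and Xie, W. (2020). Approximation algorithms for $D$-optimal design. {\em Mathematics of Operations Research}, {\bf 45}, 1512--1534.

\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. {\em Annals of Statistics}, {\bf 9}, 1135--1151.

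\item Tong, L., Volkmer, H. W. and Yang, J. (2014). Analytic solutions for D-optimal factorial designs under generalized linear models. {\em Electronic Journal of Statistics}, {\bf 8}, 1322--1344.

\item Tulino, A. M. and Verd\'u, S. (2004). {\em Random Matrix Theory and Wireless Communications}. Now Publishers.

\item Yang, J., Mandal, A. and Majumdar, D. (2016). Optimal designs for $2^k$ factorial experiments with binary response. {\em Statistica Sinica}, {\bf 26}, 385--411.
\end{description}

\end{document}
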